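# A Short Proof of the Finite-Dataset Guarantee for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur, Trivedi, Aeron, Bedi, Atia and Aggarwal (2026) bound the Wasserstein-2 error of a flow-matching model trained by $T$ stochastic-gradient steps on $N$ stored samples with sub-exponential endpoints. Their proof truncates the loss, establishes two-sided uniform convergence for the truncated class, and estimates the truncation bias by integrating the endpoint tails. We replace these three stages with one short argument about the original loss. We group parameters whose losses nearly agree on a bounded region, and represent each group by its member of largest population risk. The population risk then needs no approximation, and an elementary inequality for the exponential function controls each representative. This proves the whole theorem under its original hypotheses, with the same entropy, optimization and stability constants and with statistical constant $3$. It also shows that the tail term can be deleted once the radius of the region reaches the $L^4$ norm of the endpoint magnitude.

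## 1 Introduction

Flow matching fits a velocity field by least squares and generates samples by integrating it (Lipman et al., 2023; Liu et al., 2023). In practice, the fit uses finitely many samples and finitely many gradient steps. Theorem 4.1 of Gaur et al. (2026) accounts for both limits. It bounds the excess risk, and hence the squared Wasserstein error, by the sum of an approximation term, a statistical term, a tail term and an optimization term.

The statistical estimate is the longest part of their proof. The loss is unbounded, while the complexity parameter in the theorem describes it only on a bounded region. With high probability that region contains the whole sample, so a cover of the loss class there approximates every empirical risk. Population risks, however, also depend on what happens outside the region. Gaur et al. therefore pass to a truncated learning problem and then estimate how far it is from the real one. We ask:

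> *Can the bound be proved directly for the original loss, without ever approximating a population risk?*

It can. Only an upper bound on the risk is needed, so we may replace a parameter by any other that has nearly the same empirical risk and a larger population risk. Each cell of the cover contains one parameter that does this for the entire cell.

Our contributions are as follows.

- **A direct statistical argument.** It needs no truncated population risk, no estimate of the truncation bias, and no two-sided uniform-convergence theorem. Its probabilistic tools are Markov's inequality and the union bound.
- **The complete theorem, with explicit constants.** We recover every conclusion for every admissible radius, and use no lemma of the original paper as a black box.
- **Removal of the tail term.** For example, with a Gaussian source and $N\ge3$, the term can be omitted at every admissible radius.

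### 1.1 Related Work

The theorem, its assumptions and its notation are due to Gaur et al. (2026), and we know of no other proof of it. An earlier paper by the same authors (Gaur et al., 2025) treats bounded targets under a Polyak–Łojasiewicz (PL) condition on the population loss. Sahoo et al. (2026) obtain a faster statistical rate for sub-Gaussian data, with a constant multiple of the approximation error. They use local Rademacher complexities, and they too truncate the loss and estimate the bias. Anand et al. (2026) analyze gradient descent for wide ReLU networks with targets on a cube.

Our tools have classical antecedents. Bounding an exponential moment after excluding large summands is the method of Fuk and Nagaev (1971). For one-sided bounds under moment assumptions, see Maurer (2003) and Eshima et al. (2026). Taking an extremum over each cell recalls the one-sided bracketing in Wald (1949). The closest use we know of representatives chosen by their risk is Zhu (2026, Lemma 13), who places the centres of a cover in prescribed ranges of population risk. We claim no priority for these devices in general, only for the proof they give here.

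The other two parts of the proof are standard and rest on the same ideas as in Gaur et al. (2026). For the optimization error we use the telescoping argument of Karimi et al. (2016, Theorem 4) in place of an induction. The passage from velocity error to Wasserstein error is the stability bound of Benton et al. (2024, Theorem 1), which we derive from Grönwall's inequality as Gaur et al. do.

## 2 Preliminaries and Problem Formulation

**The interpolation path.** Let $(X_0,X_1)$ be drawn from a coupling of two laws $\pi_0,\pi_1$ on $\mathbb R^d$, and let $t$ be an independent uniform variable on $[0,1]$. Write
$$
Z=(X_0,X_1,t),\qquad X_t=(1-t)X_0+tX_1,\qquad u^\star(x,t)=\mathbb E[X_1-X_0\mid X_t=x,\,t].
$$
All vector norms are Euclidean.

**Population and empirical objectives.** Given velocity fields $u_\theta$, $\theta\in\Theta$, and a dataset $\mathcal D_N$ of independent copies $Z_1,\dots,Z_N$ of $Z$, set
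$$
\ell_\theta(Z)=\|u_\theta(X_t,t)-(X_1-X_0)\|^2,\qquad
L(\theta)=\mathbb E\,\ell_\theta(Z),\qquad
\widehat L_N(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(Z_i).
$$
Conditional expectation is an orthogonal projection in $L^2$. Hence $u^\star$ attains the least risk $L^\star\ge0$ among measurable fields, and
$$
L(\theta)-L^\star=\mathbb E\|u_\theta(X_t,t)-u^\star(X_t,t)\|^2. \tag{1}
$$

**Problem statement.** Let $\widehat\pi_1^\theta$ be the law of $Y_1$, where $\dot Y_s=u_\theta(Y_s,s)$ and $Y_0\sim\pi_0$. The task is to bound $W_2(\widehat\pi_1^{\theta_T},\pi_1)$, where $\theta_T$ results from $T\ge1$ stochastic-gradient steps on $\widehat L_N$. We write $\mathbb E_{\rm SGD}$ for expectation over those steps, conditional on $\mathcal D_N$.

## 3 Our Approach

### 3.1 Assumptions

The following are the hypotheses of Gaur et al. (2026). Throughout, $\Theta\subset\mathbb R^P$ is nonempty, compact and convex.

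**Assumption 3.1 (Sub-exponential endpoints).** For some $K_X,c_0,c_1>0$, we have $\mathbb P(\|X_j\|>r)\le c_0e^{-c_1r/K_X}$ for $j=0,1$ and all $r\ge0$.

**Assumption 3.2 (Approximation).** A minimizer $\theta^\star$ of $L$ over $\Theta$ satisfies $L(\theta^\star)-L^\star\le\epsilon_{\rm approx}$.

**Assumption 3.3 (Proximal-PL condition).** With $\alpha_N$ as in the next assumption, there is $\mu_N>0$ such that every $\theta\in\Theta$ satisfies
$$
-\alpha_N\min_{\theta'\in\Theta}\Big[\langle\nabla\widehat L_N(\theta),\theta'-\theta\rangle+\frac{\alpha_N}2\|\theta'-\theta\|^2\Big]
\ \ge\ \mu_N\Big(\widehat L_N(\theta)-\min_\Theta\widehat L_N\Big).
$$

**Assumption 3.4 (Smoothness and interior SGD).** The gradient $\nabla\widehat L_N$ is $\alpha_N$-Lipschitz on $\Theta$. Starting from $\theta_0\in\Theta$, the iterates are
$$
\theta_{k+1}=\Pi_\Theta(\theta_k-\eta_kg_k),\qquad g_k=\nabla_\theta\ell_{\theta_k}(Z_{I_k}),
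$$
where $\Pi_\Theta$ is Euclidean projection and $I_k$ is a fresh uniform index in $\{1,\dots,N\}$. Given the data and the past, $g_k$ has mean $\nabla\widehat L_N(\theta_k)$ and expected squared distance at most $\sigma_N^2$ from that mean. For $k<T$, both $\theta_k-\eta_kg_k$ and $\theta_k-\eta_k\nabla\widehat L_N(\theta_k)$ lie in $\Theta$ almost surely.

**Assumption 3.5 (Uniform empirical constants).** There are finite deterministic constants $\mu_{\min}>0$, $\alpha_{\max}$, $\sigma_{\max}^2$ and $\overline e_0$, independent of $N$, such that on a dataset event $\mathcal G_N$ of probability at least $1-\delta_{\rm opt}$,
$$
\mu_{\min}\le\mu_N\le\alpha_N\le\alpha_{\max},\qquad
\sigma_N^2\le\sigma_{\max}^2,\qquad
\widehat L_N(\theta_0)-\min_\Theta\widehat L_N\le\overline e_0.
$$

**Assumption 3.6 (Flow regularity).** The ODEs driven by $u^\star$ and by each $u_\theta$ have unique solutions on $[0,1]$ from every initial point. The $u^\star$-flow started from $\pi_0$ has the law of $X_s$ at each time $s$. Each $u_\theta(\cdot,s)$ is $L_\theta(s)$-Lipschitz, with $\sup_\theta\int_0^1L_\theta(s)\,ds\le\Lambda_{\rm flow}<\infty$. Put $K_{\rm flow}=e^{\Lambda_{\rm flow}}$.

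### 3.2 Neural Velocity Class

The field $u_\theta$ is a fully connected network with $P$ parameters. Its activation is $C^2$, with bounded first and second derivatives. The theorem is stated in terms of growth and entropy constants of this class, which we now define. Lemma C.1 checks that they exist, and our proof works for any valid choice of them.

The growth constants $A_{\rm NN},B_{\rm NN}>0$ satisfy $\|u_\theta(x,s)\|\le A_{\rm NN}+B_{\rm NN}\|x\|$ for all $\theta,x,s$. Define
$$
M=\max\{\|X_0\|,\|X_1\|\},\qquad m=(\mathbb EM^4)^{1/4},\qquad B_\ell(r)=\big(A_{\rm NN}+(B_{\rm NN}+2)r\big)^2.
$$
Assumption 3.1 makes $m$ finite. Since $\|X_t\|\le M$ and $\|X_1-X_0\|\le2M$, we have
$$
0\le\ell_\theta(Z)\le B_\ell(M),\qquad \mathbb E\big[B_\ell(M)^2\big]\le B_\ell(m)^2, \tag{2}
$$
where the second bound is the triangle inequality in $L^4$. In particular, $L\le B_\ell(m)$ on $\Theta$, and $L$ is continuous by dominated convergence.

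For $R>0$, let $\mathcal E_R=\{(x_0,x_1,s):\|x_0\|,\|x_1\|\le R,\ s\in[0,1]\}$. The entropy radius $C_{\rm sm}(R)\ge\max\{e,B_\ell(R)\}$ is a number with the following property. For $0<\varepsilon\le B_\ell(R)$, the restrictions of the losses $\ell_\theta$ to $\mathcal E_R$ are covered by at most $(C_{\rm sm}(R)/\varepsilon)^P$ sup-norm balls of radius $\varepsilon$. Put
$$
\mathcal C_{\rm sm}(R,N)=P\log\frac{eN\,C_{\rm sm}(R)}{B_\ell(R)}\ \ge1.
$$

### 3.3 Error Decomposition

Define
$$
\Phi(\theta)=\big[L(\theta)-L(\theta^\star)\big]-\big[\widehat L_N(\theta)-\widehat L_N(\theta^\star)\big].
$$
This is the amount by which the sample understates the risk of $\theta$ relative to $\theta^\star$. Assumption 3.2 and $\widehat L_N(\theta^\star)\ge\min_\Theta\widehat L_N$ give
$$
L(\theta_T)-L^\star\le\epsilon_{\rm approx}+\Phi(\theta_T)+\Big[\widehat L_N(\theta_T)-\min_\Theta\widehat L_N\Big]. \tag{3}
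$$
This is the usual split into approximation, estimation and optimization errors (Bottou and Bousquet, 2008), with the sign of the middle term retained.

### 3.4 Summary of the Proof Strategy

Two observations bound $\Phi$ from above. First, if $\xi$ maximizes $L$ over a set containing $\theta$, then
$$
\Phi(\theta)-\Phi(\xi)\le\widehat L_N(\xi)-\widehat L_N(\theta).
$$
The right side involves only the sample, so a cover on $\mathcal E_R$ is enough.

Second, the bound $e^v\le1+v+v^2$ holds for $|v|\le1$, and its right side is positive for every real $v$. We may therefore integrate the left side over $\mathcal E_R$ and the right side over the whole space. The linear term then yields the true difference of population risks, with no bias to correct.

## 4 Theoretical Results

Set
$$
\gamma=\frac{2\alpha_{\max}}{\mu_{\min}},\qquad
\eta_k=\frac{2}{\mu_{\min}(k+\gamma)},\qquad
\overline C_{\rm opt}=\max\Big\{\gamma\overline e_0,\ \frac{2\alpha_{\max}\sigma_{\max}^2}{\mu_{\min}^2}\Big\}.
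$$
These are the stepsizes and the optimization constant of Gaur et al. (2026). For the three constants they leave unspecified, we take
$$
C_{\rm stat}=3,\qquad c_{\rm tail}=c_1,\qquad C_{\rm tail}=B_\ell(m)\,e^{c_1m/K_X}.
$$

**Theorem 4.1 (Gaur et al., 2026, with explicit constants).** *Let Assumptions 3.1–3.6 hold for the class of Section 3.2 and the stepsizes above. Let $\delta,\delta_{\rm opt}\in(0,1)$, and let $R>0$ satisfy $R\ge(K_X/c_1)\log(8Nc_0/\delta)$. Define*
$$
\begin{aligned}
\mathfrak E={}&\epsilon_{\rm approx}
+C_{\rm stat}B_\ell(R)\sqrt{\frac{\mathcal C_{\rm sm}(R,N)+\log(4/\delta)}{N}}\\
&+C_{\rm tail}(1+R)^2e^{-c_{\rm tail}R/K_X}+\frac{\overline C_{\rm opt}}T .
\end{aligned}
$$
*With probability at least $1-\delta-\delta_{\rm opt}$ over $\mathcal D_N$,*
$$
\mathbb E_{\rm SGD}\big[L(\theta_T)-L^\star\big]
=\mathbb E_{\rm SGD}\,\mathbb E_Z\|u_{\theta_T}(X_t,t)-u^\star(X_t,t)\|^2\le\mathfrak E,
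$$
*and*
$$
\mathbb E_{\rm SGD}\,W_2^2(\widehat\pi_1^{\theta_T},\pi_1)\le K_{\rm flow}^2\,\mathfrak E,\qquad
\mathbb E_{\rm SGD}\,W_2(\widehat\pi_1^{\theta_T},\pi_1)\le K_{\rm flow}\,\mathfrak E^{1/2}.
$$
*Moreover, if $R\ge m$, the same bounds hold with the tail term deleted from $\mathfrak E$.*

The next two remarks are not used in the proof.

**Remark 4.2 (Sample complexity).** Suppose the approximation and tail terms sum to at most $\epsilon^2/(2K_{\rm flow}^2)$. Then the last bound is at most $\epsilon$ whenever
$$
N\ge\frac{144\,K_{\rm flow}^4B_\ell(R)^2\big(\mathcal C_{\rm sm}(R,N)+\log(4/\delta)\big)}{\epsilon^4},\qquad
T\ge\frac{4K_{\rm flow}^2\overline C_{\rm opt}}{\epsilon^2}.
$$
These are the conditions that Gaur et al. abbreviate as $N=\widetilde O(\epsilon^{-4})$ and $T=\widetilde O(\epsilon^{-2})$.

**Remark 4.3 (The tail term).** Put $\kappa=K_X/c_1$ and $\bar c_0=\max\{c_0,1\}$. Assumption 3.1 gives $\mathbb P(M>\kappa\log(2\bar c_0)+\kappa s)\le e^{-s}$ for $s\ge0$. A standard exponential variable has $L^4$ norm $24^{1/4}<\log12$, so
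$$
m\le\kappa\log(24\bar c_0),\qquad C_{\rm tail}\le24\bar c_0\,B_\ell\big(\kappa\log(24\bar c_0)\big).
$$
Thus $C_{\rm tail}$ is controlled by the growth and tail constants alone, as in the original proof. If $c_0\ge1$ and $N\ge3$, every admissible $R$ is at least $m$, so the tail term is never needed. Taking $r=0$ in Assumption 3.1 shows that $c_0\ge1$ unless both endpoint laws have an atom at the origin.

The theorem rests on two lemmas, proved in Appendices A and B.

**Lemma 4.4 (Statistical error).** *Let $\delta\in(0,1)$ and $R>0$. If $R\ge m$ and $\mathbb P(M>R)\le\delta/(4N)$, then with probability at least $1-\delta$,*
$$
\sup_{\theta\in\Theta}\Phi(\theta)\le3B_\ell(R)\sqrt{\frac{\mathcal C_{\rm sm}(R,N)+\log(4/\delta)}{N}}.
$$

**Lemma 4.5 (Optimization error).** *Under Assumptions 3.3–3.5, on the event $\mathcal G_N$,*
$$
\mathbb E_{\rm SGD}\Big[\widehat L_N(\theta_T)-\min_\Theta\widehat L_N\Big]\le\frac{\overline C_{\rm opt}}T.
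$$

**Proof of Theorem 4.1.** Suppose first that $R\ge m$. Assumption 3.1 gives $\mathbb P(M>R)\le2c_0e^{-c_1R/K_X}\le\delta/(4N)$. The conclusions of both lemmas therefore hold with probability at least $1-\delta-\delta_{\rm opt}$. Taking $\mathbb E_{\rm SGD}$ in (3) proves the risk bound without the tail term.

If $R<m$, the risk bound is trivial, because (2) gives
$$
L(\theta_T)-L^\star\le B_\ell(m)\le C_{\rm tail}\,e^{-c_1R/K_X}\le\mathfrak E.
$$

The equality in the theorem is (1). The Wasserstein bounds follow from $W_2^2(\widehat\pi_1^\theta,\pi_1)\le K_{\rm flow}^2(L(\theta)-L^\star)$, which is Lemma C.2, and from Jensen's inequality. ∎

## 5 Conclusion

The guarantee of Gaur et al. (2026) can be proved without an auxiliary truncated problem. When each cell of the cover is represented by its worst member, the cover has to be accurate only on the sample. Sub-exponential tails then serve just two purposes: they keep the sample inside $\mathcal E_R$, and they make the fourth moment finite. The optimization and flow-regularity conditions remain hypotheses, as in the original theorem.

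## Appendix A: Proof of Lemma 4.4

Write $B=B_\ell(R)$, and define $\lambda>0$ by
$$
N\lambda^2=\mathcal C_{\rm sm}(R,N)+\log(4/\delta)\ \ge2.
$$
We must show that $\sup\Phi\le3B\lambda$. Let $\mathcal A$ be the event that every $Z_i$ lies in $\mathcal E_R$, so that $\mathbb P(\mathcal A^c)\le\delta/4$. On $\mathcal A$, (2) and $R\ge m$ give $\Phi(\theta)\le L(\theta)+\widehat L_N(\theta^\star)\le2B$. We may therefore assume $\lambda\le1$.

**Choosing representatives.** Apply the definition of $C_{\rm sm}(R)$ with $\varepsilon=B/N$. It gives functions $h_1,\dots,h_J$, with $J\le e^{\mathcal C_{\rm sm}(R,N)}$, such that the cells
$$
\Theta_j=\{\theta\in\Theta:\ |\ell_\theta(z)-h_j(z)|\le B/N\ \text{ for all }z\in\mathcal E_R\}
$$
cover $\Theta$. Discard any empty cells. Each cell is closed in $\Theta$, hence compact, so we can choose a maximizer $\xi_j$ of $L$ on $\Theta_j$. These points do not depend on the data. On $\mathcal A$, every $\theta\in\Theta_j$ satisfies
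$$
\Phi(\theta)-\Phi(\xi_j)\le\widehat L_N(\xi_j)-\widehat L_N(\theta)\le\frac{2B}N\le B\lambda^2\le B\lambda. \tag{4}
$$

**Bounding one representative.** Fix $j$ and put $V=(\lambda/B)\big(\ell_{\theta^\star}(Z)-\ell_{\xi_j}(Z)\big)$. By (2), $|V|\le\lambda B_\ell(M)/B$. Hence $|V|\le1$ on $\mathcal E_R$, and $\mathbb EV^2\le\lambda^2$ because $R\ge m$. The inequality
$$
\mathbf 1_{\{Z\in\mathcal E_R\}}\,e^V\le1+V+V^2
$$
holds on $\mathcal E_R$ by the exponential series, and off $\mathcal E_R$ because the right side is positive. Taking expectations,
$$
\mathbb E\big[\mathbf 1_{\{Z\in\mathcal E_R\}}\,e^{V}\big]\le1+\mathbb EV+\lambda^2\le e^{\mathbb EV+\lambda^2}.
$$
Let $V_i$ be the value of $V$ at $Z_i$. Then $\sum_i(V_i-\mathbb EV)=N\lambda\Phi(\xi_j)/B$, so independence gives
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{N\lambda\Phi(\xi_j)/B}\big]\le e^{N\lambda^2}.
$$
By Markov's inequality,
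$$
\mathbb P\big(\mathcal A\cap\{\Phi(\xi_j)>2B\lambda\}\big)\le e^{-N\lambda^2}\le\frac{\delta}{4J}.
$$

Sum over $j$ and add $\mathbb P(\mathcal A^c)$. With probability at least $1-\delta/2$, the event $\mathcal A$ occurs and $\Phi(\xi_j)\le2B\lambda$ for every $j$. Then (4) gives $\sup\Phi\le3B\lambda$. ∎

## Appendix B: Proof of Lemma 4.5

Fix a dataset in $\mathcal G_N$. Write $f=\widehat L_N-\min_\Theta\widehat L_N$ and $e_k=\mathbb E_{\rm SGD}f(\theta_k)\ge0$. Completing the square shows that the left side of Assumption 3.3 is at most $\frac12\|\nabla f(\theta)\|^2$. Hence $\frac12\|\nabla f\|^2\ge\mu_{\min}f$ on $\Theta$.

Let $k<T$ and $s=k+\gamma$. The projection is inactive, $\Theta$ is convex, and $\eta_k\le1/\alpha_{\max}$. Smoothness and the variance bound therefore give
$$
\begin{aligned}
\mathbb E_{\rm SGD}[f(\theta_{k+1})\mid\theta_k]
&\le f(\theta_k)-\eta_k\|\nabla f(\theta_k)\|^2+\frac{\alpha_{\max}\eta_k^2}2\big(\|\nabla f(\theta_k)\|^2+\sigma_{\max}^2\big)\\
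&\le f(\theta_k)-\frac{\eta_k}2\|\nabla f(\theta_k)\|^2+\frac{\overline C_{\rm opt}}{s^2}\\
&\le\Big(1-\frac2s\Big)f(\theta_k)+\frac{\overline C_{\rm opt}}{s^2}.
\end{aligned}
$$
Take expectations, multiply by $s^2$, and use $s(s-2)\le(s-1)^2$:
$$
(k+\gamma)^2e_{k+1}\le(k+\gamma-1)^2e_k+\overline C_{\rm opt}.
$$
Sum over $k<T$. Since $\gamma\ge2$ and $\gamma e_0\le\overline C_{\rm opt}$,
$$
(T+\gamma-1)^2e_T\le(\gamma-1)^2e_0+T\,\overline C_{\rm opt}\le(T+\gamma-1)\,\overline C_{\rm opt}.
$$
Thus $e_T\le\overline C_{\rm opt}/T$. ∎

## Appendix C: Supplementary Lemmas

**Lemma C.1 (Network constants).** *Finite constants $A_{\rm NN}$, $B_{\rm NN}$ and $C_{\rm sm}(R)$ as in Section 3.2 exist.*

**Proof.** The weights are bounded and the activation is Lipschitz, so $u_\theta(x,s)$ is Lipschitz in $x$, uniformly in $(\theta,s)$. Also, $u_\theta(0,s)$ is bounded on the compact set $\Theta\times[0,1]$. This gives $B_{\rm NN}$ and $A_{\rm NN}$.

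The continuous function $\|\nabla_\theta\ell_\theta(z)\|$ is bounded by some $H>0$ on the compact set $\Theta\times\mathcal E_R$. Since $\Theta$ is convex, $\ell_\theta(z)$ is $H$-Lipschitz in $\theta$ there. A maximal $(\varepsilon/H)$-separated subset of $\Theta$ thus gives an $\varepsilon$-cover of the losses on $\mathcal E_R$. If $\Theta$ lies in a ball of radius $\rho$, comparing volumes shows that this subset has at most $(1+2\rho H/\varepsilon)^P$ points. So $C_{\rm sm}(R)=\max\{e,\,B_\ell(R)+2\rho H\}$ is a valid choice. ∎

**Lemma C.2 (Flow stability).** *Under Assumption 3.6, $W_2^2(\widehat\pi_1^\theta,\pi_1)\le K_{\rm flow}^2\,(L(\theta)-L^\star)$ for every $\theta\in\Theta$.*

**Proof.** Let $Y$ and $Y^\star$ be the flows of $u_\theta$ and $u^\star$ from a common initial point with law $\pi_0$. Put $S=\int_0^1\|(u_\theta-u^\star)(Y_s^\star,s)\|\,ds$. For $r\in[0,1]$,
$$
\|Y_r-Y_r^\star\|\le S+\int_0^rL_\theta(s)\|Y_s-Y_s^\star\|\,ds,
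$$
so Grönwall's inequality gives $\|Y_1-Y_1^\star\|\le K_{\rm flow}S$. Since $Y_s^\star$ has the law of $X_s$, the pair $(Y_1,Y_1^\star)$ couples $\widehat\pi_1^\theta$ and $\pi_1$. For the same reason, Cauchy–Schwarz and (1) give $\mathbb ES^2\le L(\theta)-L^\star$. ∎
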